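# Learning Unknown-input Observers under Noise of Unknown Law: A Sharp Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an unknown-input observer (UIO) for a controllable LTI system can be learned from one noisy input-output-state record of length $T$. The noise-free record has amplitude at most $R$. Every variable is corrupted by noise of amplitude at most $\delta$ and unknown law, plus stationary Gaussian noise of unknown spectrum and any intensity. The three components are independent and mixing, and upper bounds on their sizes are known. Either the record or the bounded noise may be an arbitrary deterministic sequence, provided that the other is stationary.

Suppose that, in every direction, the record swings more widely than a trajectory of amplitude $\delta$ can. We show that the existence of a UIO can then be decided, and that the decoupling error can be made to vanish at a polynomial rate. This threshold is sharp for every system. For records of power $\mu\ge9\delta^2$, with $\delta>0$ and $R^2/\mu$ above a system-dependent constant, the minimax error is $T^{-1/\Theta(1+\delta R/\mu)}$. The rate is $T^{-1/2}$ when $\delta R/\mu<\pi^2/16$. Under a stronger, dimension-dependent bound on the noise, we give an explicit estimator with this rate.

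## I. Introduction

A UIO reconstructs the state of an LTI system although some inputs, denoted by $d$, are never measured. The model-based theory is classical [1], [2]. Turan and Ferrari-Trecate [3] used the Fundamental Lemma [4] to compute a UIO from one noiseless input-output-state record, and left noisy data as an open problem. Disarò and Valcher [5] completed the noiseless theory by proving that data-based and model-based existence conditions are equivalent. Reduced-order observers and descriptor systems were treated in [6] and [7].

Noise raises a particular difficulty in this problem. The unknown input can be neither repeated nor used as an instrument, and any fluctuation in the record may be due to $d$ or to the sensors. It is therefore unclear whether a longer experiment helps at all.

Set-membership methods [8], [9] need only a noise bound. They treat every system consistent with that bound, and the set of such systems does not shrink to a point when the bound is loose. Errors-in-variables methods [10] can be consistent, but they need structure in the noise. Examples are the white noise of [11] and the Gaussian or non-skewed noise of higher-order methods [12], [13].

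In statistics, linear relations have been identified without knowing the error law when the errors are mutually independent or jointly normal [14], [15], symmetric [16], or split into two independent blocks [17]. The works [15] and [17] are the closest to ours in method, since they compare the analytic characteristic functions of two competing models. These results do not cover bounded errors with arbitrary law and dependence.

In this paper, we require no such structure. Under the independence, stationarity and mixing conditions of Assumption 2, we prove the following.

1. If the *swing* of the record exceeds $\delta$, one can decide whether a UIO exists and, if so, learn a stable observer whose decoupling error decays polynomially in $T$ (Theorem 10). For every system and every swing level below $\delta$, there are experiments from which this is impossible (Theorem 12).
2. For records of power $\mu\ge 9\delta^2$, the error is $O(T^{-1/(2+56\Lambda)})$, where $\Lambda=\delta R/\mu$. The exponent has the right order in $\Lambda$, up to a system-dependent factor, when $\delta>0$ and $R^2/\mu$ is large enough (Theorem 13). Hence the parametric rate, which holds for $\Lambda<\pi^2/16$, can fail even when the noise is far weaker than the signal.
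3. When a Euclidean version of $\Lambda$ is small relative to the dimension, finitely many contour integrals of the data attain the rate $T^{-1/2}$ (Theorem 15).

The minimum-distance principle that we use is due to Wolfowitz [18]. Studying convolution factors through complex zeros is classical [19], and slow rates caused by coalescing components are known for finite mixtures [20]. Our main new tool is Lemma 7, which measures how closely a few zeros contributed by the noise can imitate a displacement of the zeros contributed by the signal.

Section II states the problem, and Section III constructs the observer. Section IV proves the lower bounds, Section V gives the explicit estimator, and Section VI concludes.

### Notation

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the pseudoinverse by $\dagger$. We fix an arbitrary norm $|\cdot|$ on the space of samples, such as a weighted maximum norm describing sensor tolerances. The *amplitude* of a sequence is $\|w\|_\infty=\sup_t|w_t|$. For a probability law $P$, we write $\Phi_P(\zeta)=\int e^{\zeta^\top w}\,dP(w)$, with $\zeta$ complex. Zeros are counted with multiplicity. The letter $c$ denotes positive constants that may change between occurrences.

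## II. Problem Formulation

Let $\mathcal G$ be the system
$$x_{t+1}=Ax_t+Bu_t+Ed_t,\qquad y_t=Cx_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and unknown input $d_t\in\mathbb R^{m_d}$. We assume throughout that $(A,[B~E])$ is controllable. The matrices and $m_d$ are unknown.

Put $v=(u,y)$ and $w=(v,x)\in\mathbb R^q$, where $q=m+p+n$. A *trajectory* is a sequence $w$ that satisfies (1) for some $d$. Let $\mathcal V\subseteq\mathbb R^{2q}$ be the space of two-sample trajectories, and let $\Pi$ be the orthogonal projector onto it. A sequence is a trajectory if and only if $(w_t,w_{t+1})\in\mathcal V$ for all $t$.

**Definition 1 (UIO [2], [3]).** The system
$$z_{t+1}=A_{\rm UIO}z_t+B_{\rm UIO}v_t,\qquad \hat x_t=z_t+D_{\rm UIO}v_t \tag{2}$$
is a UIO for $\mathcal G$ if $x_t-\hat x_t\to0$ for every trajectory and every $z_0$.

For any map $\mathcal O$ from sequences $v$ to sequences $\hat x$, we define the *decoupling error*
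$$\mathcal L(\mathcal O,\mathcal G)=\sup\Big\{\limsup_{t\to\infty}\|x_t-\hat x_t\|:\ w\text{ is a trajectory of }\mathcal G,\ \|w\|_\infty\le1\Big\}.$$
It vanishes for a UIO.

An offline experiment generates a trajectory $\bar w$, and we record
$$\tilde w_t=\bar w_t+b_t+g_t,\qquad t=0,\dots,T-1.$$

**Assumption 2.** The sequences $\bar w$, $b$, $g$ are mutually independent and satisfy the following.

1. $\|\bar w\|_\infty\le R$ and $\|b\|_\infty\le\delta$.
2. Each of $\bar w$ and $b$ is deterministic or stationary, and at least one of them is stationary.
3. $g$ is stationary and Gaussian, with zero mean and $\operatorname{Cov}(g_t)\preceq\sigma^2I$.
4. The strong mixing coefficients of $(\bar w,b,g)$ satisfy $\sum_{k\ge1}\alpha(k)^{1/2}\le\bar\alpha$.

The upper bounds $R,\delta,\sigma$ are known, and they need not be tight.

This covers an arbitrary bounded deterministic experiment observed in stationary noise. It also covers a stationary experiment, driven for instance by random loads, observed with an arbitrary error sequence $b$ fixed in advance. The noise may be biased, colored, and dependent across sensors.

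Fix $L\ge1$. A *window* is a vector $(w_{t-L+1},\dots,w_{t+L})\in\mathbb R^{2Lq}$, and the matrix $J$ extracts its central pair $(w_t,w_{t+1})$. Let $P$ and $Q$ be the laws of the windows of $\bar w$ and $b$, averaged over the $T-2L+1$ positions in the record. For a deterministic sequence, this is the empirical distribution. Let $\Gamma$ be the covariance of a window of $g$.

Let $\mathcal W$ be the space of windows that are trajectories. For $\ell\in\mathbb R^{2q}$, define
$$\|\ell\|_{\mathcal G}=\max\{\ell^\top Jw:\ w\in\mathcal W,\ \|w\|_\infty\le1\}.$$
Controllability gives $J\mathcal W=\mathcal V$. Hence $\|\ell\|_{\mathcal G}\ge\chi\|\Pi\ell\|$ for some $\chi>0$.

**Definition 3.** The experiment has *swing* $\gamma$, with frequency $\eta>0$, if for every $\ell$ with $\|\ell\|_{\mathcal G}=1$ there is $s\in\mathbb R$ such that
$$P(\ell^\top Jw\ge s+\gamma)\ge\eta,\qquad P(\ell^\top Jw\le s-\gamma)\ge\eta.$$
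It has *power* $\mu>0$ if $\operatorname{Var}_P(\ell^\top Jw)\ge\mu$ for every such $\ell$.

Both notions quantify the requirement that the centered noise-free data span $\mathcal V$. The normalization compares the experiment with other trajectories of the same system. A direction that the system can barely excite may therefore remain far below the noise level. Like persistency of excitation in [3], these are hypotheses on the unmeasured input.

**Assumption 4.** With $\Lambda=\delta R/\mu$, one of the following holds.

- (a) The experiment has swing $\gamma>\delta$.
- (b) It has power $\mu$, and $\Lambda<\pi^2/16$.
- (c) It has power $\mu$, and $\delta\le\sqrt\mu/3$.

We call $q$, $|\cdot|$, $L$, $R$, $\delta$, $\sigma$, $\bar\alpha$, and $(\gamma,\eta)$ or $\mu$, the *class parameters*.

## III. Data-driven UIO under Noise

We estimate $\mathcal V$ as the smallest subspace that explains the distribution of the recorded windows, and then build an observer from it. Lemma 5 controls the sampling error. Lemmas 6–8 show that a good explanation must almost contain $\mathcal V$. Lemma 9 turns a subspace into an observer, and Theorem 10 combines these steps.

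Let $\hat\Phi$ be the moment generating function of the empirical distribution of the windows of $\tilde w$. For entire functions on $\mathbb C^{2Lq}$, put
$$\|\Phi\|_{\mathcal H}^2=\int|\Phi(\zeta)|^2e^{-\|\zeta\|^3}\,d\zeta,$$
where $d\zeta$ is Lebesgue measure. By the mean-value inequality, this norm controls $\Phi$ and its derivatives on every compact set.

An *explanation* is a tuple $(\mathcal U,P',Q',\Gamma')$ in which

- $\mathcal U$ is a subspace of $\mathbb R^{2q}$;
- $P'$ is a law on windows with $\|w\|_\infty\le R$ and $Jw\in\mathcal U$;
- $Q'$ is a law on windows of amplitude at most $\delta$;
- $0\preceq\Gamma'\preceq2L\sigma^2I$.

Its transform is $\Phi'(\zeta)=\Phi_{P'}(\zeta)\Phi_{Q'}(\zeta)e^{\zeta^\top\Gamma'\zeta/2}$. The true explanation is $(\mathcal V,P,Q,\Gamma)$, and its transform is denoted by $\Phi$.

For each value of $\dim\mathcal U$, minimize $\|\Phi'-\hat\Phi\|_{\mathcal H}$ over all explanations. Select the least dimension for which the minimum is at most $T^{-1/4}$, or $2q$ if there is none. Let $\hat{\mathcal V}$ be the subspace of a minimizer of this dimension, and let $\hat\Pi$ be its projector. Explanations form a compact set under weak convergence of laws, and the criterion is continuous. Thus minimizers exist and can be chosen measurably.

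**Lemma 5.** Under Assumption 2, $\mathbb E\|\hat\Phi-\Phi\|_{\mathcal H}^2\le c/T$ for $T\ge4L$, where $c$ depends only on the class parameters.

*Proof.* By independence, the expectation of each term of $\hat\Phi$ is a product of three transforms. At most one of them depends on the window position, so $\mathbb E\hat\Phi=\Phi$.

Davydov's inequality [21] states that $|\operatorname{Cov}(X,Y)|\le c\,\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$, where $\alpha$ is the mixing coefficient between $X$ and $Y$. Every term of $\hat\Phi(\zeta)$ has $L^4$ norm at most $e^{c\|\zeta\|+c\|\zeta\|^2}$. Summing the covariances gives $\operatorname{Var}\hat\Phi(\zeta)\le cT^{-1}e^{c\|\zeta\|+c\|\zeta\|^2}$. Integrate this bound against $e^{-\|\zeta\|^3}$. ∎

**Lemma 6.** Let $f(\lambda)=\mathbb Ee^{\lambda S}$ with $|S|\le\varrho$. Let $n_f(t)$ be the number of zeros $z$ of $f$ with $|z|\le t$. Then:

1. $f$ has no zero in $|\lambda|<\pi/(2\varrho)$.
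2. $n_f(t)\le2e\varrho t/\pi$ and $\sum_{|z|\ge t}|z|^{-2}\le8\varrho/(\pi t)$.
3. $\operatorname{Var}S=-\sum_z z^{-2}$.
4. $n_f(t)/t\to l/\pi$ as $t\to\infty$, where $l$ is the length of the convex hull of the support of $S$.

*Proof.* In the disc of item 1, $e^{\lambda S}$ has positive real part.

Since $|f(\lambda)|\le e^{\varrho|\operatorname{Re}\lambda|}$, Jensen's formula gives
$$N(t):=\sum_{|z|\le t}\log(t/|z|)\le2\varrho t/\pi.$$
Item 2 follows from $n_f(t)\le N(et)$ and from the identity $|z|^{-2}=4\int_{|z|}^\infty\log(\tau/|z|)\tau^{-3}d\tau$. Indeed, the latter bounds the sum by $4\int_t^\infty N(\tau)\tau^{-3}d\tau$.

Item 3 follows by differentiating the logarithm of the genus-one Hadamard product of $f$ twice at zero. Item 4 is the Titchmarsh–Cartwright theorem on the zeros of transforms of compactly supported measures [22, Lecture 17]. ∎

An error in the subspace displaces the zeros contributed by the signal. The next lemma limits how well the noise can hide this displacement.

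**Lemma 7.** Let $f_\nu(\lambda)$, $\varphi_\nu(\lambda)$, $h_\nu(\lambda,\theta)$, $\psi_\nu(\lambda,\theta)$ be entire functions that converge locally uniformly to $f,\varphi,h,\psi$, with $f\,h(\cdot,0)=\varphi\,\psi(\cdot,0)\not\equiv0$. Let $\varepsilon_\nu>0$ be bounded, and suppose that, locally uniformly in $(\lambda,\theta)$,
$$f_\nu(\lambda+\varepsilon_\nu\theta)h_\nu(\lambda,\theta)-\varphi_\nu(\lambda)\psi_\nu(\lambda,\theta)=O(\Delta_\nu). \tag{3}$$
Let $k,j,j'$ be the orders of vanishing of $f$, $h(\cdot,0)$, $\psi(\cdot,0)$ at a point $\lambda_0$. Then, for every integer $K$ with $j'<K\le k$, and for large $\nu$,
$$\varepsilon_\nu^{K(K+j-j')}=O\big(\Delta_\nu^{K-j'}\big). \tag{4}$$

*Proof.* Translate $\lambda_0$ to zero. There, $\varphi$ vanishes to order $k'=k+j-j'$. Choose $r>0$ so that $f$, $\varphi$, $h(\cdot,0)$ and $\psi(\cdot,0)$ have no zeros in $0<|\lambda|\le2r$.

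By Hurwitz's theorem, for large $\nu$ we can write $f_\nu=U_\nu f_\nu^\circ$ and $\varphi_\nu=V_\nu\varphi_\nu^\circ$. Here $U_\nu\to\lambda^k$ and $V_\nu\to\lambda^{k'}$ are monic polynomials of degrees $k$ and $k'$. The functions $f_\nu^\circ$ and $\varphi_\nu^\circ$ converge uniformly on $|\lambda|\le2r$ to functions without zeros.

Choose $\theta_0>0$ so small that $\varepsilon_\nu\theta_0\le r/4$ for all $\nu$. By Rouché's theorem, we may also require that, for $|\theta|\le\theta_0$ and large $\nu$, the function $\psi_\nu(\cdot,\theta)$ has exactly $j'$ zeros in $|\lambda|<r$ and is uniformly bounded away from zero on $|\lambda|=r$. With $s=\varepsilon_\nu\theta$, equation (3) gives
$$\frac{V_\nu(\lambda)}{U_\nu(\lambda+s)}=\frac{f_\nu^\circ(\lambda+s)h_\nu(\lambda,\theta)}{\varphi_\nu^\circ(\lambda)\psi_\nu(\lambda,\theta)}+O(\Delta_\nu),\qquad|\lambda|=r. \tag{5}$$

Consider the $K\times K$ Hankel matrix
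$$H_\nu(s)_{ab}=\frac1{2\pi i}\oint_{|\lambda|=r}\lambda^{a+b}\frac{V_\nu(\lambda)}{U_\nu(\lambda+s)}\,d\lambda,\qquad0\le a,b<K.$$
The fraction on the right of (5) has at most $j'$ poles in the disc. Its Hankel matrix therefore has rank at most $j'$: it annihilates the coefficient vector of every polynomial of degree below $K$ that cancels those poles. Hence $H_\nu(s)$, which is bounded, has $K-j'$ singular values of size $O(\Delta_\nu)$. This yields
$$\det H_\nu(s)=O(\Delta_\nu^{K-j'}),\qquad|s|\le\varepsilon_\nu\theta_0. \tag{6}$$

On $|s|\le r/2$, the analytic matrices $H_\nu$ converge uniformly to the Hankel matrix $H(s)$ of $\lambda^{k'}/(\lambda+s)^k$. Put $\mathsf h_l=\binom{k+l-1}{l}$ for $l\ge0$ and $\mathsf h_l=0$ for $l<0$. Expansion at infinity gives
$$H(s)_{ab}=(-s)^{l}\,\mathsf h_l,\qquad l=a+b+1+j-j'.$$
Let $W=K+j-j'\ge1$. Reversing the order of the rows, we obtain
$$\det H(s)=\pm s^{KW}\det(\mathsf h_{W-a+b})_{0\le a,b<K}.$$
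By the Jacobi–Trudi identity [23, Ch. I], the last determinant counts the semistandard tableaux with $K$ rows of length $W$ and entries in $\{1,\dots,k\}$. It is positive because $K\le k$.

The coefficient of $s^{KW}$ in $\det H_\nu(s)$ is thus bounded away from zero for large $\nu$. Cauchy's estimate on $|s|=\varepsilon_\nu\theta_0$, together with (6), proves (4). ∎

**Lemma 8.** Suppose that Assumptions 2 and 4 hold. There are $c$ and $\beta\ge1$, depending only on the class parameters, such that every explanation $(\mathcal U,P',Q',\Gamma')$ and every unit vector $\ell\perp\mathcal U$ satisfy
$$\|\ell\|_{\mathcal G}^{\beta}\le c\,\|\Phi'-\Phi\|_{\mathcal H}. \tag{7}$$
One can take $\beta=1$ in case (b) and $\beta=1+28\Lambda$ in case (c).

*Proof.* Write $\varepsilon=\|\ell\|_{\mathcal G}$ and $\Delta=\|\Phi'-\Phi\|_{\mathcal H}$. The number $\varepsilon$ is bounded uniformly over all systems.

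Suppose the claim fails. In cases (b) and (c), there is a sequence of systems, experiments, explanations and vectors with $\varepsilon_\nu>0$ and $\Delta_\nu/\varepsilon_\nu^\beta\to0$. In case (a), we can choose the sequence with $\Delta_\nu<(\varepsilon_\nu/\nu)^\nu$, so that this limit holds for every $\beta$. In all cases $\Delta_\nu\to0$.

We first reduce the problem to two variables. The functional $w\mapsto\ell_\nu^\top Jw/\varepsilon_\nu$ has norm one on $(\mathcal W_\nu,\|\cdot\|_\infty)$. By the Hahn–Banach theorem, it extends to a functional $a_\nu^\top w$ with $|a_\nu^\top w|\le\|w\|_\infty$ on all windows. At $\zeta=\lambda a_\nu+\theta J^\top\ell_\nu$, we have
$$\Phi_{P_\nu}(\zeta)=f_\nu(\lambda+\varepsilon_\nu\theta),\qquad\Phi_{P'_\nu}(\zeta)=\varphi_\nu(\lambda).$$
Here $f_\nu$ and $\varphi_\nu$ are the moment generating functions of $a_\nu^\top w$ under $P_\nu$ and $P_\nu'$. The second identity uses $\ell_\nu\perp\mathcal U_\nu$. Let $h_\nu$ and $\psi_\nu$ be the remaining factors of $\Phi_\nu$ and $\Phi'_\nu$ at $\zeta$. Then (3) holds.

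Along a subsequence, all vectors, laws and covariances converge, and Lemma 7 applies. The limit $f$ is the moment generating function of a variable in $[-R,R]$. This variable inherits the swing or variance bound of Definition 3, since both conditions are closed under weak convergence. Each of $h(\cdot,0)$ and $\psi(\cdot,0)$ is a function without zeros times the moment generating function of a variable in $[-\delta,\delta]$. It remains to choose $\lambda_0$.

*Case (a).* By Lemma 6(4), the zeros of $f$ have density at least $2\gamma/\pi$, and those of $\psi(\cdot,0)$ have density at most $2\delta/\pi$. Hence $k>j'$ at some point. With $K=j'+1$, (4) reads $\varepsilon_\nu^{(j+1)(j'+1)}=O(\Delta_\nu)$, a contradiction.

*Case (b).* The function $f$ has a zero in $|\lambda|<\pi/(2\delta)$. Otherwise, Lemma 6(2)–(3) would give $\mu\le16\delta R/\pi^2<\mu$. (For $\delta=0$, the disc is the whole plane, and item 3 suffices.) At this zero, $j=j'=0$ by Lemma 6(1). With $K=1$, we get $\varepsilon_\nu=O(\Delta_\nu)$, a contradiction.

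*Case (c).* Let $t=4R/\mu$. By Lemma 6(1)–(2), the zeros of $\psi(\cdot,0)$ satisfy $\sum|z|^{-2}\le16\delta^2/\pi^2$. If $k\le2j'$ held at every zero of $f$ in $|\lambda|\le t$, then
$$\mu\le\frac{32\delta^2}{\pi^2}+\frac{8R}{\pi t}\le\Big(\frac{32}{9\pi^2}+\frac2\pi\Big)\mu<\mu.$$
So $k\ge2j'+1$ at some zero in this disc. Lemma 6(2) gives $j,j'\le2e\delta t/\pi\le7\Lambda$. With $K=2j'+1$,
$$\frac{K(K+j-j')}{K-j'}=\frac{(2j'+1)(j+j'+1)}{j'+1}\le2(j+j')+1\le1+28\Lambda.$$
Since $\varepsilon_\nu$ is bounded, (4) again gives a contradiction. ∎

We now pass from subspaces to observers. Given an orthogonal projector $\Pi'$ on $\mathbb R^{2q}$, partition $I-\Pi'=[N_1~N_2~N_3~N_4]$ according to $(v_t,x_t,v_{t+1},x_{t+1})$. Define
$$\omega(\Pi')=\min_{\lambda\in\mathbb C,\ |\lambda|\le1}\sigma_{\min}(N_4+\lambda N_2).$$
Perturbation of singular values gives $|\omega(\Pi')-\omega(\Pi)|\le2\|\Pi'-\Pi\|$. The next lemma is a quantitative form of the existence conditions in [1], [2], [5].

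**Lemma 9.** A UIO for $\mathcal G$ exists if and only if $\omega(\Pi)>0$. Moreover, from any $\Pi'$ with $\omega(\Pi')\ge\omega_0>0$ one can compute a system (2) such that, along every trajectory of $\mathcal G$,
$$\|x_t-\hat x_t\|\le c\rho^t\|x_0-\hat x_0\|+c\|\Pi'-\Pi\|\max_{0\le i\le t}|w_i|. \tag{8}$$
The constants $c$ and $\rho<1$ depend only on $\omega_0$, the dimensions and $|\cdot|$.

*Proof.* ($\Leftarrow$) We prove (8), which gives a UIO when $\Pi'=\Pi$. The matrix $N_4$ has full column rank. Put
$$A_0=-N_4^\dagger N_2,\qquad C_0=(I-N_4N_4^\dagger)N_2.$$
If $A_0\xi=\lambda\xi$ and $C_0\xi=0$ with $|\lambda|\ge1$, then $(N_4+\lambda^{-1}N_2)\xi=0$, so $\xi=0$. Hence $(A_0,C_0)$ is detectable.

Let $Z$ be its steady-state Kalman predictor gain for identity noise covariances. Then $A_0-ZC_0$ is Schur, and $Z$ depends continuously on the detectable pair [24]. Set $G=N_4^\dagger+Z(I-N_4N_4^\dagger)$, so that $GN_4=I$ and $-GN_2=A_0-ZC_0$. The recursion
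$$\hat x_{t+1}=-G(N_1v_t+N_2\hat x_t+N_3v_{t+1}) \tag{9}$$
has the form (2), with $z_t=\hat x_t+GN_3v_t$. Its error $e=x-\hat x$ satisfies
$$e_{t+1}=(A_0-ZC_0)e_t+G(\Pi-\Pi')\begin{bmatrix}w_t\\w_{t+1}\end{bmatrix}.$$
The projectors with $\omega\ge\omega_0$ form a compact set. On this set, $\|G\|\le c$ and $\|(A_0-ZC_0)^t\|\le c\rho^t$ uniformly, which proves (8).

($\Rightarrow$) Take $\Pi'=\Pi$, and suppose that $(N_4+\lambda N_2)\xi=0$ with $\xi\ne0$ and $|\lambda|\le1$.

If $\lambda\ne0$, the real and imaginary parts of $v_t=0$, $x_t=\lambda^{-t}\xi$ are trajectories. For one of them, $x_t$ does not tend to zero, whereas (2) started at rest returns $\hat x=0$.

If $\lambda=0$, we may take $\xi$ real. There is then a trajectory with $w_0=0$, $v_1=0$ and $x_1=\xi$. A UIO started at rest makes the error $\xi$ at time one, and its error later tends to zero. Superposing copies of this trajectory with sufficiently fast growing delays gives an error that does not tend to zero.

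In both cases, no UIO exists. ∎

Our procedure is the following. Compute $\hat\Pi$. If $\omega(\hat\Pi)>1/\log T$, declare that a UIO exists and return (9) with $\Pi'=\hat\Pi$. Otherwise, declare that none exists.

**Theorem 10 (Data-driven UIO under noise).** Suppose that Assumptions 2 and 4 hold, and let $\beta$ be as in Lemma 8. For every $\kappa\in(0,1)$ and all $T\ge T_0$, the following statements hold with probability at least $1-\kappa$.

1. $\dim\hat{\mathcal V}=\dim\mathcal V$ and $\|\hat\Pi-\Pi\|\le c(\kappa T)^{-1/(2\beta)}$.
2. The procedure decides correctly whether a UIO exists.
3. If one exists, the returned observer is Schur stable and, for every trajectory and every $\hat x_0$,
$$\|x_t-\hat x_t\|\le c\rho^t\|x_0-\hat x_0\|+c(\kappa T)^{-1/(2\beta)}\max_{0\le i\le t}|w_i|.$$

The constants $c$ and $\rho<1$ depend only on the class parameters and on positive lower bounds for $\chi$ and, when a UIO exists, for $\omega(\Pi)$. The constant $T_0$ depends on these quantities and on $\kappa$.

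*Proof.* By Lemma 5 and Markov's inequality, with probability at least $1-\kappa$,
$$\|\hat\Phi-\Phi\|_{\mathcal H}\le c(\kappa T)^{-1/2}.$$
For large $T$, this is at most $T^{-1/4}$. The true explanation then passes the selection test, so $\dim\hat{\mathcal V}\le\dim\mathcal V$. The selected transform satisfies $\|\Phi'-\Phi\|_{\mathcal H}\le2T^{-1/4}$.

By Lemma 8 and $\|\ell\|_{\mathcal G}\ge\chi\|\Pi\ell\|$, every unit $\ell\perp\hat{\mathcal V}$ has $\|\Pi\ell\|<1$ for large $T$. Hence $\mathcal V\cap\hat{\mathcal V}^\perp=\{0\}$, and the dimensions are equal.

The true explanation therefore competes in the selected minimization, which gives $\|\Phi'-\Phi\|_{\mathcal H}\le2\|\hat\Phi-\Phi\|_{\mathcal H}$. For subspaces of equal dimension, $\|\hat\Pi-\Pi\|=\|\Pi(I-\hat\Pi)\|$. A second use of Lemma 8 proves item 1.

If $\omega(\Pi)=0$, then $\omega(\hat\Pi)\le c(\kappa T)^{-1/(2\beta)}<1/\log T$ for large $T$. If $\omega(\Pi)>0$, then $\omega(\hat\Pi)\ge\omega(\Pi)/2>1/\log T$ for large $T$. Lemma 9 now gives items 2 and 3. ∎

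**Remark 11.** The Gaussian noise affects only the constants, because its transform has no zeros. Noise in the online measurements enters the stable system (9) as an additive input.

## IV. Fundamental Limits

A *learner* is any rule, possibly randomized, that turns the record into a map $\mathcal O$ from $v$ to $\hat x$. The map may be nonlinear or noncausal.

Fix $\mathcal G$. For $\varepsilon\in[0,1]$, let $\mathcal G_\varepsilon$ have matrices $(A,(1+\varepsilon)B,(1+\varepsilon)E,C/(1+\varepsilon))$. Its trajectories are $S_\varepsilon w$, where $w$ is a trajectory of $\mathcal G$, $S_\varepsilon=I+\varepsilon\Pi_x$, and $\Pi_x(v,x)=(0,x)$. If $\mathcal G$ admits a UIO, so does $\mathcal G_\varepsilon$, and the constants of Theorem 10 are uniform over this family.

By controllability, $\mathcal G$ has a periodic trajectory $w$ with $x\not\equiv0$ and arbitrarily small amplitude. The trajectories $w$ and $S_\varepsilon w$ have the same $v$. Thus every $\mathcal O$ satisfies
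$$\mathcal L(\mathcal O,\mathcal G)+\mathcal L(\mathcal O,\mathcal G_\varepsilon)\ge c\varepsilon. \tag{10}$$
Suppose that records from $\mathcal G$ and $\mathcal G_\varepsilon$ have laws at total variation distance $\tau$. By (10), every learner has $\mathcal L\ge c\varepsilon/2$ with probability at least $(1-\tau)/2$ on one of the two systems.

Both constructions below use a finite-memory representation. Choose $F$ so that $A+[B~E]F$ is nilpotent, and put $\xi_t=(u_t,d_t)-Fx_t$. The trajectories on $\mathbb Z$ are exactly the sequences
$$w=\mathcal M\xi,\qquad(\mathcal M\xi)_t=\sum_{i=0}^nM_i\xi_{t-i},$$
for suitable matrices $M_i$. If $w$ is bounded, $\xi$ can be chosen bounded. The map $(\xi_{-n},\dots,\xi_1)\mapsto(w_0,w_1)$ is onto $\mathcal V$.

**Theorem 12 (Sharpness of the threshold).** Let $\mathcal G$ be any controllable system, and let $0<\gamma<\min\{\delta,R\}$. There are $L,\eta,\bar\alpha,\varepsilon>0$ and two experiments, on $\mathcal G$ and on $\mathcal G_\varepsilon$, that satisfy Assumption 2, have swing $\gamma$, and give records with the same law for every $T$. Consequently, every learner has decoupling error at least a fixed positive constant, with probability at least $1/2$, in one of them.

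*Proof.* Let $K_L=J\{w\in\mathcal W:\|w\|_\infty\le1\}$. By compactness, these convex sets decrease, as $L\to\infty$, to the set $K_\infty$ of pairs $(w_0,w_1)$ of trajectories on $\mathbb Z$ with amplitude at most one. The representation $\mathcal M$ shows that $K_\infty$ is a neighborhood of zero in $\mathcal V$.

Call a finitely supported trajectory of amplitude at most one a *pulse*. Central pairs of pulses are dense in $K_\infty$. To see this, let $w=\mathcal M\xi$ with $\xi$ bounded, and let $\tau_t=(1-|t|/N)_+$. Then $\mathcal M(\tau\xi)=\tau w+O(1/N)$ uniformly in $t$. Division by $1+O(1/N)$ gives a pulse.

Choose $\gamma<\gamma'<\min\{\delta,R\}$ and $\vartheta\in(\gamma/\gamma',1)$. By the preceding facts, there are $L$ and finitely many pulses $w^1,\dots,w^I$, forming a set closed under negation, such that
$$\max_i\ell^\top(w_0^i,w_1^i)\ge\vartheta\|\ell\|_{\mathcal G}\qquad\text{for all }\ell. \tag{11}$$

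Let their supports lie in $[-N,N]$, with $N\ge1$. Draw independent uniform labels $i_t\in\{0,\dots,I\}$. Place the pulse $w^{i_t}$ at time $t$ whenever $i_t\neq0$ and all other labels within distance $2N$ are zero. The pulses do not overlap. Their sum $w^\circ$ is a stationary, finitely dependent trajectory of amplitude at most one. Each pair in (11) occurs as $(w_0^\circ,w_1^\circ)$ with probability at least $\eta=(I+1)^{-4N-1}$.

Thus $\gamma'w^\circ$ has swing $\vartheta\gamma'>\gamma$. Let $w^{\circ\circ}$ be an independent copy of $w^\circ$. The trajectory $\gamma'S_\varepsilon w^{\circ\circ}$ of $\mathcal G_\varepsilon$ has swing at least $\vartheta\gamma'/|S_\varepsilon^{-1}|$ and amplitude at most $\gamma'|S_\varepsilon|$, in the operator norm induced by $|\cdot|$. For small $\varepsilon$, the former is at least $\gamma$ and the latter is at most $\min\{\delta,R\}$.

Now record
$$\tilde w=\gamma'w^\circ+\gamma'S_\varepsilon w^{\circ\circ}.$$
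Either summand can be the noise-free trajectory, with the other serving as $b$, and $g=0$. These are the two experiments, and (10) applies with $\tau=0$. ∎

**Theorem 13 (Sharpness of the exponent).** For every controllable $\mathcal G$ there is $c_{\mathcal G}>0$ with the following property. Let $\delta>0$, $0<\mu\le c_{\mathcal G}R^2$, $\bar\alpha\ge n$ and $L\ge1$. For every large $T$, there are two experiments, on $\mathcal G$ and on some $\mathcal G_\varepsilon$, that satisfy Assumption 2 and have power $\mu$. In one of them, every learner satisfies
$$\mathcal L\ge c\,T^{-1/(2\beta_-)},\qquad\beta_-=\max\{1,c_{\mathcal G}\Lambda/4\},$$
with probability at least $1/3$. The constant $c$ does not depend on $T$.

*Proof.* Choose $c_1$ so that, for all $\varepsilon\in[0,1]$,
$$\|\mathcal MX+\Pi_x\mathcal MY\|_\infty\le c_1(\sup|X|+\sup|Y|),\qquad\|S_\varepsilon\mathcal MX\|_\infty\le c_1\sup|X|,$$
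where the suprema are over scalar entries. The central pairs of $\mathcal M\xi$ span $\mathcal V$. Hence there is $c_0>0$ such that, for white $\xi$ with identity covariance, $S_\varepsilon\mathcal M\xi$ has power $c_0$ for all $\varepsilon\in[0,1]$ and all $L$. Set
$$c_{\mathcal G}=\frac{c_0}{c_1^2},\quad k=\Big\lfloor\frac{c_{\mathcal G}R^2}\mu\Big\rfloor,\quad\varrho=\frac R{c_1k},\quad\vartheta=\frac{\delta k}{2R},\quad j=\lfloor\vartheta\rfloor.$$
Since $k\ge c_{\mathcal G}R^2/(2\mu)$, we have $j+1\ge\beta_-$.

We first construct two close laws for a scalar pair $(X,Y)\in\mathbb Z\times\mathbb R$. Products of measures denote convolutions. For a uniform random sign $\iota$, let $\mathsf a_0$ and $\mathsf a_1$ be the laws of $(\iota,0)$ and $(\iota,\varepsilon\iota)$, and let $\mathsf d=\mathsf a_1-\mathsf a_0$. Let $\mathsf p$ be the law with $X=0$ and with $Y$-density proportional to $(\vartheta^2-y^2)_+^{2j+2}$. Define
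$$\mathsf n_1=\mathsf a_0^j\mathsf p,\qquad\tilde{\mathsf n}_0=\sum_{i=0}^j\binom ki\mathsf d^i\mathsf a_0^{j-i}\mathsf p.$$
Both have total mass one, and the binomial theorem gives
$$\mathsf a_1^k\mathsf n_1-\mathsf a_0^k\tilde{\mathsf n}_0=\sum_{i=j+1}^k\binom ki\mathsf d^i\mathsf a_0^{k+j-i}\mathsf p. \tag{12}$$

Put $D(y)=\vartheta-|y|$, and let $\mathcal R$ be the region $D(y)\ge c_2\varepsilon$, with $c_2\ge2(k+j)$. Each factor $\mathsf d$ takes a finite difference of step $\varepsilon$ in $y$. On $\mathcal R$, a term with at least one such factor therefore has density $O(\varepsilon D^{2j+1})$. A term with at least $j+1$ such factors has density $O(\varepsilon^{j+1}D^{j+1})$.

The term $i=0$ of $\tilde{\mathsf n}_0$ has density at least $cD^{2j+2}$ at every attainable value of $X$. Thus $\tilde{\mathsf n}_0\ge0$ on $\mathcal R$ if $c_2$ is a sufficiently large constant. Outside $\mathcal R$, all the measures above that contain the factor $\mathsf p$ have total variation $O(\varepsilon^{2j+3})$.

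Let $\mathsf n_0$ be the restriction of $\tilde{\mathsf n}_0$ to $\mathcal R$, normalized by a factor $1+O(\varepsilon^{2j+3})$. The probability laws $\mathsf n_0$ and $\mathsf n_1$ are both supported on $|X|\le j$, $|Y|\le\vartheta$.

Set $\mathsf q_0=\mathsf a_0^k\mathsf n_0$ and $\mathsf q_1=\mathsf a_1^k\mathsf n_1$. The law $\mathsf q_0$ vanishes outside $\mathcal R$. On $\mathcal R$, the density of $\mathsf q_1$ is at least $cD^{2j+2}$ at every attainable value of $X$. By (12), the chi-square divergence satisfies
$$\int\frac{(\mathsf q_0-\mathsf q_1)^2}{\mathsf q_1}=O(\varepsilon^{2j+2})+O(\varepsilon^{2j+3})=O(\varepsilon^{2j+2}). \tag{13}$$

Now take sequences $X_t,Y_t\in\mathbb R^{m+m_d}$ whose scalar pairs are independent with law $\mathsf q_i$, where $i=0$ or $1$, and record
$$\tilde w=\varrho(\mathcal MX+\Pi_x\mathcal MY).$$
The factor $\mathsf a_i^k$ generates a trajectory of $\mathcal G$ if $i=0$, and of $\mathcal G_\varepsilon$ if $i=1$. Its amplitude is at most $c_1\varrho k=R$, and its power is at least $c_0\varrho^2k\ge\mu$. The factor $\mathsf n_i$ generates independent noise of amplitude at most $c_1\varrho(j+\vartheta)\le\delta$. Both sequences are stationary and $n$-dependent, so Assumption 2 holds with $g=0$.

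In both cases, the record is the same function of $(m+m_d)(T+n)$ independent pairs. Take $\varepsilon=cT^{-1/(2j+2)}$ with $c$ small. By (13), the chi-square divergence between the product laws is at most $4/9$. The records are therefore at total variation distance at most $1/3$. The claim follows from (10) and $j+1\ge\beta_-$. ∎

Suppose that $\mathcal G$ admits a UIO, $\bar\alpha\ge n$, and $0<9\delta^2\le\mu\le c_{\mathcal G}R^2$. Theorems 10 and 13 then place the minimax decoupling error over the family $\{\mathcal G_\varepsilon\}$, at confidence $3/4$, between constant multiples of
$$T^{-1/\max\{2,\,c_{\mathcal G}\Lambda/2\}}\qquad\text{and}\qquad T^{-1/(2+56\Lambda)}.$$
The quantity $\Lambda$ is the product of the noise-to-signal ratio $\delta/\sqrt\mu$ and the crest factor $R/\sqrt\mu$. A record with rare large peaks can thus be hard to learn from, even in weak noise.

**Remark 14.** Second-order statistics do not suffice for any $\delta>0$. Consider $x_{t+1}=d_t$, $y_t=Cx_t$, with scalar $C\ne0$ and independent random signs $d_t$. Let $b$ be i.i.d. with zero mean, positive definite covariance and amplitude strictly below $\delta$. A small change of $C$ can be compensated by a small linear transformation of $b$ that leaves all autocovariances of the record unchanged. No continuous function of finitely many sample covariances is consistent in both models.

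## V. An Explicit Estimator

The minimization in Section III is not convex. For sufficiently small bounded noise, it can be replaced by a direct computation.

Take $L=1$. Suppose that $P$ and $Q$ are supported in Euclidean balls about zero of radii $R_2$ and $\delta_2$. Suppose also that the covariance $\Sigma$ of $P$ satisfies $\ell^\top\Sigma\ell\ge\mu_2>0$ for all unit $\ell\in\mathcal V$, and that $R_2$ and $\mu_2$ are known. Put
$$r_0=\frac{64qR_2}{\pi\mu_2},\qquad\tau=\frac{\mu_2}{8q}.$$

Given a real unit vector $a$, choose $r\in[r_0,2r_0]$ so that $\min_{|\lambda|=r}|\hat\Phi(\lambda a)|$ is at least half of its largest possible value. Define
$$\hat\Psi(\lambda)=\frac{\nabla\hat\Phi(\lambda a)}{\hat\Phi(\lambda a)},\qquad\hat s(a)=\hat\Psi'(0)-\frac1{2\pi i}\oint_{|\lambda|=r}\frac{\hat\Psi(\lambda)}{\lambda^2}\,d\lambda. \tag{14}$$
The vector $\hat s(a)$ is real, by conjugate symmetry. It is a linear combination of the columns of the noisy Hankel matrix of depth two, with weights that depend on the data.

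Start from an empty list and repeat the following step $2q$ times. Choose a unit vector $a$ orthogonal to the list. If $a^\top\hat s(a)>2\tau$, append $\hat s(a)$ and call it *accepted*. Otherwise, append $a$ and call it *rejected*. Let $\hat{\mathcal V}$ be the span of the accepted vectors.

**Theorem 15.** Under Assumption 2 and the conditions above, suppose that $\delta_2R_2/\mu_2\le1/(41q)$. Then all conclusions of Theorem 10 hold for this $\hat{\mathcal V}$ with $\beta=1$, with constants that may also depend on $R_2$ and $\mu_2$.

*Proof.* Work on the event $\|\hat\Phi-\Phi\|_{\mathcal H}\le\Delta$, where $\Delta=c(\kappa T)^{-1/2}$.

The possible functions $\lambda\mapsto\Phi(\lambda a)$ lie in a compact family of entire functions that equal one at zero. Each member has a circle without zeros whose radius lies in $[r_0,2r_0]$. By compactness, the best minimum modulus has a uniform positive lower bound. For large $T$, both $|\hat\Phi|$ and $|\Phi|$ are therefore bounded below on the selected circle. Consequently, $\hat s(a)=s(a)+O(\Delta)$ uniformly in $a$, where $s(a)$ is (14) computed from $\Phi$ on the same circle. Both vectors are uniformly bounded.

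The logarithmic gradient of $\Phi$ is the sum of those of its three factors. Since $2r_0\delta_2\le1$, Lemma 6(1) shows that the two noise terms are analytic on the disc. By Cauchy's formula, they cancel in (14). The remaining term takes values in $\mathcal V+i\mathcal V$, so $s(a)\in\mathcal V$.

The residue theorem gives $a^\top s(a)=-\sum_{|z|<r}z^{-2}$, where $z$ runs over the zeros of $\Phi_P(\lambda a)$. By Lemma 6(2)–(3),
$$|a^\top s(a)-a^\top\Sigma a|\le\frac{8R_2}{\pi r_0}=\tau.$$
For large $T$, each rejected vector thus has $a^\top\Sigma a<4\tau=\mu_2/(2q)$.

The rejected vectors are orthonormal, so the trace of $\Sigma$ on their span is below $\mu_2$. That span contains no unit vector of $\mathcal V$. Hence at most $2q-\dim\mathcal V$ vectors are rejected, and at least $\dim\mathcal V$ are accepted.

Pairing the accepted vectors with the vectors $a$ that produced them gives a bounded triangular matrix whose diagonal exceeds $2\tau$. The matrix of accepted vectors therefore has smallest singular value at least $c$. Its columns lie within $O(\Delta)$ of $\mathcal V$. For large $T$, there are thus exactly $\dim\mathcal V$ of them, and $\|\hat\Pi-\Pi\|=O(\Delta)$. Items 2 and 3 follow as in Theorem 10. ∎

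When $b=0$, the smallness condition is automatic. The explicit estimator then handles Gaussian noise of any intensity and unknown spectrum, subject to Assumption 2.

## VI. Conclusions and Perspectives

We have shown that UIO design from a noisy record needs no model of the unknown input and no model of the noise law, under the independence, stationarity and mixing conditions of Assumption 2. The swing of the experiment determines when learning can be guaranteed. When $\delta\le\sqrt\mu/3$, the ratio $\delta R/\mu$ determines the order of the minimax exponent.

The upper and lower exponents differ by a constant factor, and the boundary case $\gamma=\delta$ is not settled. The multiplicative constants, as well as the exponent in case (a), come from compactness and are not explicit. Finding an efficient algorithm that works up to the threshold remains open.
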